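# Web and Antiweb Inequalities from Max-Cut Relaxations: One Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxations of the *max-cut* problem project onto relaxations of the *stable set* problem. Giandomenico and Letchford proved that, under this projection, the rounded positive semidefinite (psd) inequalities imply all *web* and *antiweb* inequalities and their liftings on stable sets, and that the psd and triangle inequalities suffice for webs. We give a short, self-contained proof of these statements. Webs and antiwebs are handled by a single chain of two inequalities, and differ only in whether vertices are grouped by the remainder or by the quotient of a division. Lifting becomes a substitution. For webs, the chain is an explicit form of an argument of Lovász and Schrijver; we show that it also gives the theorem on antiwebs.

**Key words.** Stable set polytope – Cut polytope – Webs and antiwebs – Rounded psd inequalities

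## 1. Introduction

Let $G=(V,E)$ be an undirected graph. The stable set problem asks for a heaviest set of pairwise non-adjacent vertices. The max-cut problem asks for a bipartition of $V$ that maximizes the weight of the edges between the two parts. The first problem reduces to the second, and the stable set polytope is a projection of a face of a cut polytope (see Laurent, Poljak & Rendl [8]). One can therefore ask which inequalities for stable sets follow from given inequalities for cuts. The main results of Giandomenico & Letchford [5] are the following:

- The psd and triangle inequalities imply all web inequalities.
- The rounded psd inequalities imply all web and antiweb inequalities.
- An inequality implied by the rounded psd inequalities remains so after lifting on a stable set, and in particular after replicating a vertex.

These are proved in [5] by separate calculations. The one for webs splits on a parity. The one for antiwebs sums an auxiliary family of inequalities at carefully chosen offsets, and then distinguishes cases according to a remainder. The one for lifting follows the multipliers of a derivation through several multiple sums.

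We prove all three statements without these calculations. Suppose that the non-neighbours of each vertex, together with the vertex itself, split into $\beta$ cliques, and write $s=\sum_{i\in V}x_i$. We linearize the two inequalities in
$$2\beta s-\beta^2\;\le\; s^2\;\le\;\beta s .$$
The first becomes a psd inequality, and the second becomes a sum of rounded psd inequalities. Together they give $s\le\beta$. In a web or an antiweb, the cliques come from a division with remainder.

Section 2 gives the definitions, discusses the closest earlier work and sets up a change of variables. Section 3 treats webs and antiwebs, Section 4 treats lifting, and Section 5 concludes. The proofs of the three statements use no result from the literature.

## 2. Review of Known Results

### 2.1. Inequalities for cuts

Let $V=\{1,\dots,n\}$ and $V^0=V\cup\{0\}$. For each pair of distinct $i,j\in V^0$ there is a variable $y_{ij}=y_{ji}$, which indicates whether a cut separates $i$ from $j$. The *triangle* inequalities are $y_{ij}+y_{ik}+y_{jk}\le2$ and
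$$y_{ij}-y_{ik}-y_{jk}\le 0, \tag{1}$$
for distinct $i,j,k\in V^0$. For a real vector $b$ indexed by $V^0$, with coordinate sum $t$, the *psd* inequality is
$$\sum_{0\le i<j\le n}b_ib_jy_{ij}\le t^2/4. \tag{2}$$
If $b$ is integral, replacing $t^2/4$ by $\lfloor t^2/4\rfloor$ gives the *rounded psd* inequality. The two coincide when $t$ is even. Inequality (1) is the rounded psd inequality with $b=e_i+e_j-e_k$. For background, see Deza & Laurent [4].

### 2.2. Inequalities for stable sets

There is a variable $x_i$ for each $i\in V$, and we write $x(A)=\sum_{i\in A}x_i$.

Let $q\ge1$ and $p\ge2q$ be integers. The *web* $W(p,q)$ has the integers modulo $p$ as vertices, and joins $i$ to $i+q,\dots,i+p-q$. The *antiweb* $AW(p,q)$ is its complement. Their inequalities, due to Trotter [12], are
$$x(V)\le q \ \text{ for } W(p,q), \qquad x(V)\le\lfloor p/q\rfloor \ \text{ for } AW(p,q).$$
The webs $W(p,1)$, $W(2q+1,q)$ and $W(2q+1,2)$ give the clique, odd hole and odd antihole inequalities. Some authors, including those of [1, 2], interchange the names web and antiweb.

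The shortest earlier proof of the web case that we know uses Lemma 1.5 of Lovász & Schrijver [10]; see also [1, Theorem 7]. By that lemma, their $N_+$-relaxation satisfies $x(V)\le\beta$ whenever the edge and non-negativity inequalities bound the total weight of the non-neighbours of each vertex by $\beta-1$. This applies to webs, which are *near-bipartite* in the sense of Shepherd [11]; see [2]. It does not apply to antiwebs in general. In $AW(10,3)$, for instance, a vertex has five non-neighbours, and the edge inequalities allow them a total weight of $5/2$ rather than $2$.

Giandomenico, Letchford, Rossi & Smriglio [6] obtained the web and antiweb inequalities from a different relaxation, built from products of clique and non-negativity inequalities. Its *clique-variable* inequalities appear in Lemma 1 below.

### 2.3. Connecting the two problems

Put $x_i=y_{0i}$. As in [5, 8], a family of inequalities in $y$ *implies* an inequality in $x$ if the latter holds for every $y$ that satisfies the family and the equations
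$$y_{ij}=x_i+x_j\qquad(\{i,j\}\in E). \tag{3}$$
An implication for an induced subgraph remains true in $G$, since we may ignore the other vertices. We may therefore take $G$ to be the web or antiweb itself.

We use the standard covariance map [4]. Set $y_{ii}=0$, and define a symmetric matrix $Z=(z_{ij})_{i,j\in V}$ by
$$y_{ij}=x_i+x_j-2z_{ij}.$$
One may think of $z_{ij}$ as the product $x_ix_j$. The vectors $y$ satisfying (3) correspond bijectively to the pairs $(x,Z)$ with $Z$ symmetric and
$$z_{ii}=x_i\quad(i\in V),\qquad z_{ij}=0\quad(\{i,j\}\in E). \tag{4}$$
Write $z(A,B)=\sum_{i\in A}\sum_{j\in B}z_{ij}$. By (4), every clique $C$ satisfies $z(C,C)=x(C)$.

Let $a$ be the restriction of $b$ to $V$, so that $b_0=t-\sum_{i\in V} a_i$. The left-hand side of (2) equals
$$b_0\,a^Tx+\tfrac12\sum_{i,j\in V}a_ia_j(x_i+x_j-2z_{ij})\;=\;t\,a^Tx-a^TZa .$$
Hence the rounded psd inequalities are exactly
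$$t\,a^Tx-\lfloor t^2/4\rfloor\;\le\;a^TZa\qquad(a\in\mathbb Z^V,\ t\in\mathbb Z). \tag{5}$$
The psd inequalities are the same with real $a,t$ and no rounding. For odd $t$, the inequalities (5) are those of Boros & Hammer [3].

## 3. Web and Antiweb Inequalities

Let $\chi^A$ be the incidence vector of $A\subseteq V$, and abbreviate $z(\{k\},A)$ to $z(k,A)$. Let $M(k)$ be the set of vertices not adjacent to $k$, including $k$ itself. Cliques are allowed to be empty.

**Lemma 1.** *For every vertex $k$ and clique $C$, the inequality*
$$z(k,C)\le x_k \tag{6}$$
*is equivalent, under (3), to a rounded psd inequality. If $C$ is an edge not containing $k$, this is a triangle inequality. If $C=\{k\}$, then (6) is an identity.*

*Proof.* With $a=\chi^C-e_k$ and $t=1$, inequality (5) reads
$$x(C)-x_k\;\le\;x(C)-2z(k,C)+x_k ,$$
which is (6). If $C=\{i,j\}$ and $k\notin C$, then $b_0=0$ and we have used (1). The last claim is $z_{kk}=x_k$. □

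**Lemma 2.** *Let $\beta\ge1$ be an integer. Suppose that, for each $k\in V$, the set $M(k)$ is partitioned into $\beta$ cliques, each of which satisfies (6) for this $k$. If (5) holds for $a=\chi^V$ and $t=2\beta$, then $x(V)\le\beta$.*

*Proof.* Row $k$ of $Z$ vanishes outside $M(k)$, so
$$2\beta\,x(V)-\beta^2\;\le\;z(V,V)\;=\;\sum_{k\in V}z(k,M(k))\;\le\;\beta\,x(V). \qquad\square$$

Since $2\beta$ is even, the instance of (5) in Lemma 2 is both a psd and a rounded psd inequality. It remains only to name the cliques.

### 3.1. Web inequalities

**Theorem 1.** *Every web inequality is implied by the psd and triangle inequalities, and also by the rounded psd inequalities.*

*Proof.* In $W(p,q)$, the set $M(k)$ consists of the vertices $k+j$ with $-q<j<q$. Group them by the **remainder** of $j$ on division by $q$. The $q$ groups are $\{k\}$ and the edges $\{k+m-q,\,k+m\}$ for $0<m<q$. Apply Lemmas 1 and 2 with $\beta=q$. □

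The pairing used here is the one in Katona's proof [7] of the Erdős–Ko–Rado theorem.

**Corollary 1.** *The $N_+$-relaxation satisfies all web inequalities.*

*Proof.* By definition [10], a point $x$ of this relaxation comes with a symmetric matrix $Z$ such that (4) holds, (6) holds for all edges $C$, and $Z-xx^T$ is psd. The last condition gives $a^TZa\ge(a^Tx)^2\ge t\,a^Tx-t^2/4$. Nothing else was used in Theorem 1. □

Separation over the $N_+$-relaxation takes polynomial time, to any prescribed precision [10]. So, as in [5], one can separate in this sense over a class containing all web inequalities.

### 3.2. Antiweb inequalities

**Theorem 2.** *Every antiweb inequality is implied by the rounded psd inequalities.*

*Proof.* In $AW(p,q)$, the set $M(k)$ consists of the vertices $k+j$ with $j=0$ or $q\le j\le p-q$. Group them by the **quotient** $\lfloor j/q\rfloor$, which lies in $\{0,\dots,\lfloor p/q\rfloor-1\}$. Two values of $j$ with the same quotient differ by less than $q$, so each group is a clique. Apply Lemmas 1 and 2 with $\beta=\lfloor p/q\rfloor$. □

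## 4. Sequential Lifting

Let $S$ be a stable set of $G$. *Lifting on $S$* produces a graph $\tilde G$ with one new vertex $u$, joined to the members of $S$ and to all their neighbours. It turns an inequality $\alpha^Tx\le\beta$ into
$$\sum_{i\in V}\alpha_ix_i+\Big(\sum_{i\in S}\alpha_i\Big)x_u\le\beta. \tag{7}$$
The case $|S|=1$ is *vertex replication*.

**Theorem 3.** *If the rounded psd inequalities imply $\alpha^Tx\le\beta$ for $G$, then they imply (7) for $\tilde G$. The same holds for the psd inequalities.*

*Proof.* Let $(\tilde x,\tilde Z)$ satisfy (4) and (5) for $\tilde G$. For $i\in V$, let $C_i=\{i,u\}$ if $i\in S$, and $C_i=\{i\}$ otherwise. Put
$$x_i=\tilde x(C_i),\qquad z_{ij}=\tilde z(C_i,C_j).$$
Each $C_i$ is a clique, so $z_{ii}=x_i$. If $\{i,j\}\in E$, then at most one of $i,j$ lies in $S$, and every vertex of $C_i$ is adjacent to every vertex of $C_j$. So $z_{ij}=0$, and $(x,Z)$ satisfies (4) for $G$.

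Inequality (5) for $(x,Z)$ with parameters $(a,t)$ is exactly inequality (5) for $(\tilde x,\tilde Z)$ with parameters $(\sum_i a_i\chi^{C_i},\,t)$, so it holds. Hence $\alpha^Tx\le\beta$, and this is (7) for $\tilde x$. For the psd inequalities, take $a,t$ real and omit the rounding. □

Applying Theorem 3 repeatedly to the inequalities of Theorems 1 and 2 gives all their sequential liftings on stable sets, including the odd wheel inequalities.

## 5. Conclusions

We have proved the results of [5] on webs, antiwebs and lifting (Theorems 1, 2, 4 and 5 there) at full strength. We have not revisited its side results on odd clique inequalities.

The ingredients have precedents. The summation in Lemma 2 is the one behind Lemma 1.5 of [10], and for webs taken alone we claim only an explicit form of that argument. The rounded psd inequalities of our Lemma 1 occur, for intervals of an antiweb, inside the proof of Lemma 1 of [5]. The map $a\mapsto\sum_i a_i\chi^{C_i}$ is also used in [5].

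The simplification comes from two changes. First, reading those rounded psd inequalities as (6), for arbitrary cliques, lets one summation serve for both webs and antiwebs. This removes the parity split, the offsets and the case analysis. Second, lifting is applied to feasible points rather than to derivations, which removes the multipliers.

Finally, it was asked in [5] whether the rounded psd inequalities with $a\in\{0,\pm1\}^V$ imply other known inequalities. Lemmas 1 and 2 use only such vectors and need no circular symmetry. A perfect graph can be partitioned into as many cliques as its stability number [9]. Hence, if every $M(k)$ induces a perfect graph, the two lemmas give every *rank* inequality $x(U)\le\beta$, where $\beta$ is the stability number of the subgraph induced by a non-empty set $U$. This applies to all circular-arc graphs, since there each $M(k)$ induces an interval graph.
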